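# The Value of Timestamps in Crowdsourcing with Untruthful Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform hires up to $b$ of $K$ workers for each of $n$ tasks and values their responses by a known monotone submodular function. Honest workers perform independently, with unknown means. The others, in any number, collude and may copy responses already submitted. We ask what fraction of the best honest team's value the platform can secure, and find that the answer depends on its clock. Suppose that it sees the order of submission only up to batches of $B$ responses. For $B=1$, it secures the full value with regret $\tilde O(\sqrt{Kbn}+K)$, or a $1-1/e$ fraction if it selects greedily. For general $B$, a computationally unrestricted algorithm that audits pairs of workers secures a fraction $\Omega(B^{-1/3})$ with regret $\mathrm{poly}(K)\,\tilde O(\sqrt n)$. Conversely, no algorithm with regret $\mathrm{poly}(K)\,n^{1-\epsilon}$ secures more than $O((\log b/B)^{1/3})$ for all utilities. Without timestamps, the best ratio compatible with polynomial regret is therefore $b^{-1/3}$, up to a factor $O(\log^{1/3}b)$.

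**Index Terms**—Spatial crowdsourcing, worker selection, collusion, submodular utility, online learning, pairwise independence.

## I. INTRODUCTION

Spatial crowdsourcing platforms pay local workers for photographs, measurements and reviews. These responses overlap, so their joint value has diminishing returns. Yang *et al.* [1] model this by a submodular utility. Their algorithm, UCBG, hires greedily according to upper confidence bounds (UCBs) on each worker's mean performance. They also remark that it withstands untruthful workers, since a worker who stops contributing acquires a poor record and is no longer hired.

That argument covers workers who simply stop working. We ask whether a platform can do as well as its best honest team, *whatever* the other workers do. There are three obstacles.

1) A worker can keep a good record by delivering only when her response is redundant.

2) Redundancy does not say who is at fault. Two identical reviews look the same whichever was copied.

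3) A coalition can arrange its copying so that small groups of workers look independent.

Knowing who responded first removes the last two obstacles. However, platforms often log or upload responses in batches, and the experiment in [1] groups reviews by day. We therefore treat the batch size $B$ as a parameter. Our results, in the model of Section III, are the following.

1) Untruthful workers can hold UCBG to an $O(1/b)$ fraction of the honest optimum forever. With exact timestamps, one extra ledger per worker restores the ratio $1-1/e$, or ratio $1$ under exact maximization.

2) With batches of size $B$, auditing pairs gives ratio $1/(33B^{1/3})$ with polynomial regret, though we give no polynomial-time implementation. The key fact is that a pairwise independent subset of $B$ elements keeps an $\Omega(B^{-1/3})$ fraction of the monotone submodular value of a fully independent one.

3) The exponent $1/3$ is optimal for polynomial regret, up to a factor $O(\log^{1/3}b)$ in the ratio. This holds even with a fixed utility, known honest means and unlimited computation. Without timestamps, a constant ratio requires $2^{\Omega(b)}$ tasks in the worst case.

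Section II discusses earlier work and Section III defines the model. Section IV develops the algorithm, which Section V analyzes. Section VI proves the negative results, and Section VII concludes.

## II. RELATED WORK

### A. Bandits with Unreliable Arms

With honest workers only, our problem is a combinatorial semi-bandit [2]; see [3] for recent bounds covering submodular rewards. Robust variants bound the regret in terms of the total corruption [4] or manipulation [5], and these bounds are vacuous when some workers misbehave on every task. Adversarial submodular bandits [6] compete with a fixed set, whereas our benchmark is optimized separately for each task.

The closest guarantee is due to Esmaeili, Shin and Slivkins [7]. They show that UCB earns the mean of the best honest arm against arbitrary behavior of the other arms. This is the case $b=1$, where redundancy cannot arise.

### B. Attributing a Shortfall

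Dismissing an agent whose cumulative shortfall crosses a threshold goes back to Radner [8]. Alon *et al.* [9] identify a single deviator from a prescribed random strategy profile. The collusion-proof mechanisms of Csóka and coauthors, surveyed in [10], process reports in chronological order and charge each agent for the change she causes in expected payoffs.

Our rule for $B=1$ combines that accounting with optimistic estimates. Our main contribution concerns what happens when the chronological order is unavailable.

### C. Submodularity under Limited Independence

Pairwise independence loses only a constant factor for the probability of a union [11]. For matroid contention resolution, Dughmi, Kalayci and Patel [12] show that the worst-case loss is linear in the rank. Lemma 1 bounds the loss by the cube root of the number of elements, for every monotone submodular function. It concerns the *worst* pairwise independent distribution, while the pairwise independent correlation gap [13] concerns the best one.

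Our hard utility adapts the expander matroids of Balcan and Harvey [14]. The coalition hides by a soft-covering argument in the style of Wyner [15].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

The workers are $\mathcal W=\{1,\dots,K\}$ with $K\ge2$. The platform knows $n$ and integers $1\le B\le b\le K$.

### A. Worker Model

An unknown set $\mathcal H\subseteq\mathcal W$ is honest. An honest worker $k$ has an unknown performance distribution on $[0,1]$ with mean $\pi_k$. The other workers are controlled by an adversary who knows the algorithm, the honest distributions and the entire past. Task $i$ proceeds as follows.

1) The adversary announces a utility $v_i$ and a budget $b_i\le b$. The platform hires a set $S_i$ with $|S_i|\le b_i$.

2) The adversary chooses a *batch* $G$ of at most $B$ hired workers who have not yet responded.

3) Each honest $k\in G$ draws a performance $X_{i,k}$, independently of the past and of the other honest draws. After seeing these, the adversary chooses $X_{i,k}\in[0,1]$ for the rest of $G$.

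4) The platform observes $G$ and its performances. Steps 2–4 repeat until all of $S_i$ has responded.

We set $X_{i,k}=0$ for $k\notin S_i$. The case $B=1$ represents exact timestamps, and it includes sealed submissions as a special case. The case $B=b$ represents the absence of timestamps.

### B. Platform Utility

**Definition 1.** A *utility* is a monotone submodular set function $g$ with $g(\emptyset)=0$ and $g(\{k\})\le1$ for all $k$. Write $g(T\mid Y)=g(T\cup Y)-g(Y)$. Let the random set $I(x)$ contain each $k$ independently with probability $x_k$. The *multilinear extension* of $g$ is $\hat g(x)=\mathbb E\,g(I(x))$. The vector $x^S$ equals $x$ on $S$ and is zero elsewhere.

The platform earns $U_i=\hat v_i(X_i)$. For binary performances, this is $v_i$ of the set of successful workers. The general model of [1] leaves the dependence on performance unspecified, and this is how we complete it.

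We use the following standard facts [16]. The partial derivatives of $\hat g$ lie in $[0,1]$. The map $S\mapsto\hat g(x^S)$ is a utility, and hence is subadditive. Moreover $\hat g(x)\le2\hat g(x/2)$, and for every set $Y$,
$$\hat g(x)\le g(Y)+\sum_k x_k\,g(k\mid Y).\tag{1}$$

### C. Problem Formulation

The benchmark knows $\mathcal H$ and the means, and hires the best honest team for each task. For $\alpha\in(0,1]$, define
$$\mathrm{OPT}_i=\max_{P\subseteq\mathcal H,\ |P|\le b_i}\hat v_i(\pi^P),\qquad R_\alpha(n)=\mathbb E\sum_{i=1}^n\big(\alpha\,\mathrm{OPT}_i-U_i\big).$$
A ratio $\alpha=\alpha(b,B)$ is *attainable with polynomial regret* if there are constants $c,\epsilon>0$ and an algorithm with $R_\alpha(n)\le(Kb)^c\,n^{1-\epsilon}$ on all instances. We seek the best such ratio.

## IV. ONLINE LEARNING WITH AUDITS

### A. Static Analysis of One Batch

We first bound the damage a batch can do while its first and second moments look honest. In this subsection, $g$ is a utility on a set $G$ with $|G|\le B$.

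**Lemma 1.** *Let $A\subseteq G$ be random, with $\mathbb P(k\in A)=q_k$ and $\mathbb P(j,k\in A)\le4q_jq_k$ for $j\ne k$. Then*
$$\hat g(q)\le16B^{1/3}\,\mathbb E\,g(A).$$

*Proof.* Put $\beta=B^{1/3}$, $\theta=\beta^{-2}$ and $u=\mathbb E\,g(A)$. For any random set $C$, weights $y_k\ge0$ and $\gamma>0$, Jensen's inequality conditional on $k\in C$ gives
$$\mathbb E\sum_{k\in C}\frac{y_k}{1+\gamma(|C|-1)}\ \ge\ \sum_k\frac{\mathbb P(k\in C)\,y_k}{1+\gamma\,\mathbb E[\,|C|-1\mid k\in C\,]}.\tag{2}$$
Split $G$ into $G_1=\{q_k\ge1/\beta\}$, $G_2=\{\theta\le q_k<1/\beta\}$ and $G_3=\{q_k<\theta\}$.

*Large probabilities.* For $k\in G_1$, let $y_k=g(k\mid\{j\in G_1:j<k\})$. These numbers sum to $g(G_1)$, and submodularity gives $g(A)\ge\sum_{k\in A\cap G_1}y_k$. Hence $\hat g(q^{G_1})\le g(G_1)\le\beta u$.

*Small probabilities.* Let $C=A\cap G_3$, and note that $\sum_{k\in G_3}q_k\le\beta$. When $C$ is nonempty, $g(A)$ is at least the average of $g(\{k\})$ over $C$. By (2) with $\gamma=1$,
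$$u\ge\frac1{1+4\beta}\sum_{k\in G_3}q_k\,g(\{k\}).$$
By (1), $\hat g(q^{G_3})\le5\beta u$.

*Intermediate probabilities.* Let $t=\lceil4\beta\rceil$ and take independent copies $A_1,\dots,A_t$ of $A$. Put $Y_l=A_1\cup\dots\cup A_l$ and $m_k=\mathbb E\,g(k\mid Y_t)$. We show that the $m_k$ are small on average.

Fix $T\subseteq G_2$. Form $C_l$ by keeping each $k\in A_l\cap T$ independently with probability $\theta/q_k$. For $k\in T$,
$$\mathbb P(k\in C_l)=\theta,\qquad\mathbb E[\,|C_l|-1\mid k\in C_l\,]\le4\theta(|T|-1).$$
Since $C_l\subseteq T\cap A_l$, monotonicity and submodularity give
$$g(T)\ge\sum_{l=1}^t g(C_l\mid C_1\cup\dots\cup C_{l-1})\ge\sum_{l=1}^t\sum_{k\in C_l}\frac{g(k\mid Y_{l-1})}{|C_l|}.$$
The set $C_l$ is independent of $Y_{l-1}$, and $\mathbb E\,g(k\mid Y_{l-1})\ge m_k$. Taking expectations and using (2),
$$g(T)\ge t\theta\sum_{k\in T}\frac{m_k}{1+4\theta(|T|-1)}.$$

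This deterministic inequality holds for every $T\subseteq G_2$. Substitute $T=A\cap G_2$ and apply (2) with $\gamma=4\theta$. Since $\sum_{k\in G_2}q_k\le B/\beta=1/\theta$, every resulting denominator is at most $17$. Thus
$$u\ge\frac{t\theta}{17}\sum_{k\in G_2}q_km_k.$$
Subadditivity gives $\mathbb E\,g(Y_t)\le tu$, so (1) with $Y=Y_t$ yields
$$\hat g(q^{G_2})\le tu+\frac{17\beta^2u}{t}\le10\beta u.$$
Adding the three bounds proves the lemma. ∎

Since utilities change from task to task, the platform needs a version of this bound that holds for every individual outcome.

**Lemma 2.** *Let $\Gamma=32B^{1/3}$ and $p\in[0,1]^G$. There are weights $a_k,c_{jk}\in[0,1]$ such that, for all $x\in[0,1]^G$,*
$$\hat g(x)+\sum_ka_k(p_k-x_k)+\sum_{j<k}c_{jk}(x_jx_k-p_jp_k)\ \ge\ \frac{\hat g(p)}{\Gamma}.\tag{3}$$

*Proof.* The left side is multilinear in $x$, so it is minimized at a binary vector. By the minimax theorem, it suffices to show that $\mathbb E\,g(A)+\delta\ge\hat g(p)/\Gamma$ for every random $A\subseteq G$, where
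$$\delta=\sum_k\big(p_k-\mathbb P(k\in A)\big)_++\sum_{j<k}\big(\mathbb P(j,k\in A)-p_jp_k\big)_+.$$

Process the pairs one at a time. If the current probability that $j$ and $k$ are both present exceeds $p_jp_k$ by $\eta>0$, delete $j$ on a part of that event having probability $\eta$. Deletions never increase an inclusion probability. The resulting set $A'\subseteq A$ therefore satisfies
$$\mathbb P(j,k\in A')\le p_jp_k,\qquad\sum_k\big(p_k-\mathbb P(k\in A')\big)_+\le\delta.$$

Let $G'=\{k:\mathbb P(k\in A')\ge p_k/2\}$, so that $\sum_{k\notin G'}p_k\le2\delta$. Thin $A'\cap G'$ independently until its marginals are exactly $q=p^{G'}/2$. The thinned set satisfies the hypothesis of Lemma 1 and is contained in $A$. Hence
$$\hat g(p)\le\hat g(p^{G'})+2\delta\le2\hat g(q)+2\delta\le\Gamma\big(\mathbb E\,g(A)+\delta\big).\qquad∎$$

The *audit weights* of $(g,p)$ are the weights in $[0,1]$ that maximize the minimum over $x$ of the left side of (3), with ties broken lexicographically.

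### B. Audited UCB

Let $\lambda=\ln(2Kn)$. For each worker, the platform keeps her number of hires $N_k$, her empirical mean $\tilde\pi_k$ and a ledger $L_k$. For each pair, it keeps the number $N_{jk}$ of shared batches and a ledger $L_{jk}$. Counters and ledgers start at zero. A team is *eligible* if it contains no dismissed worker and no forbidden pair.

---

**Algorithm 1** Audited UCB. For each task $i$:

1. Set $p_k=\min\{1,\tilde\pi_k+\sqrt{\lambda/N_k}\}$, with $p_k=1$ if $N_k=0$.
2. Hire an eligible team $S_i$ of size at most $b_i$ that maximizes $\hat v_i(p^{S_i})$.
3. For each batch $G$ in order of arrival, let $D$ be the union of the earlier batches of this task.
   - If $B=1$ and $G=\{k\}$, set $a_k=\partial_k\hat v_i\big(X_i^D+p^{S_i\setminus D}\big)$.
   - If $B\ge2$, let $(a,c)$ be the audit weights of $(g,p^G)$, where $g(T)=\hat v_i(X_i^D+\mathbf 1^T)-\hat v_i(X_i^D)$ for $T\subseteq G$.
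   - Add $a_k(p_k-X_{i,k})$ to $L_k$ for each $k\in G$.
   - Add $c_{jk}(X_{i,j}X_{i,k}-p_jp_k)$ to $L_{jk}$ for each pair in $G$.
4. Update the counters and means. Permanently dismiss $k$ if $L_k>6\sqrt{\lambda N_k}$. Permanently forbid $\{j,k\}$ if $L_{jk}>\sqrt{\lambda N_{jk}}$.

---

The function $g$ in Step 3 is a utility. All weights lie in $[0,1]$ and are determined before the honest members of the batch draw their performances.

When $B=1$, no pair is ever forbidden, so Step 2 can be replaced by greedy selection among the remaining workers. This *greedy variant* is UCBG with a ledger and a horizon-dependent confidence radius.

## V. THEORETICAL REGRET ANALYSIS

**Theorem 1.** *Let $B=1$. For every honest set and every adversary, Algorithm 1 satisfies*
$$R_1(n)\le6\sqrt{Kbn\lambda}+K+b.$$
*The greedy variant satisfies the same bound for $R_{1-1/e}(n)$, and uses $O(Kb)$ evaluations of $\hat v_i$ per task.*

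**Theorem 2.** *Let $B\ge2$ and $\alpha=1/(33B^{1/3})$. For every honest set and every adversary, Algorithm 1 satisfies*
$$R_\alpha(n)\le4K\sqrt{bBn\lambda}+K^2+b.$$

Both proofs use the fact that honest workers cannot be framed. It is proved in Appendix A.

**Lemma 3.** *With probability at least $1-1/n$, the following holds throughout the run: $p_k\ge\pi_k$ for all $k\in\mathcal H$, and every subset of $\mathcal H$ is eligible.*

Call this event $\mathcal E$. Since $\mathrm{OPT}_i\le b$, its complement contributes at most $b$ to the regret.

Let $\Delta_i$ be the total amount added to all ledgers during task $i$. A ledger grows by at most $1$ per task, and it is frozen once it crosses its threshold. At the end of the run, $\sum_kN_k\le bn$ and $\sum_{j<k}N_{jk}\le bBn/2$. The Cauchy–Schwarz inequality then gives
$$\sum_kL_k\le6\sqrt{Kbn\lambda}+K,\qquad\sum_{j<k}L_{jk}\le\frac K2\sqrt{bBn\lambda}+\binom K2.\tag{4}$$

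*Proof of Theorem 1.* On $\mathcal E$, the best honest team is eligible and its value is not underestimated. Hence $\hat v_i(p^{S_i})\ge\alpha\,\mathrm{OPT}_i$, with $\alpha=1$ for exact maximization and $\alpha=1-1/e$ for greedy selection [17].

Replace the coordinates of $p^{S_i}$ by those of $X_i$ in order of arrival. By multilinearity, replacing coordinate $k$ lowers $\hat v_i$ by exactly $a_k(p_k-X_{i,k})$. Therefore $\hat v_i(p^{S_i})-U_i=\Delta_i$. Summing over the tasks and applying the first bound in (4) completes the proof. ∎

*Proof of Theorem 2.* Fix a task and its realized outcome. Let its batches be $G_1,G_2,\dots$, with corresponding sets $D_l$ and functions $g_l$ from Step 3. Telescoping gives $\sum_l\hat g_l(X_i^{G_l})=U_i$. Summing (3) over the batches therefore yields
$$\sum_l\hat g_l(p^{G_l})\le\Gamma(U_i+\Delta_i).\tag{5}$$

Draw $I=I(p^{S_i})$ and $I'=I(X_i)$ independently. By monotonicity and submodularity,
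$$v_i(I)\le v_i(I')+\sum_lv_i(I\cap G_l\mid I')\le v_i(I')+\sum_lv_i(I\cap G_l\mid I'\cap D_l).$$
Averaging over $I$ and $I'$, and then using (5),
$$\hat v_i(p^{S_i})\le U_i+\sum_l\hat g_l(p^{G_l})\le(\Gamma+1)U_i+\Gamma\Delta_i.$$
On $\mathcal E$, the left side is at least $\mathrm{OPT}_i$. Since $\alpha\le1/(\Gamma+1)$,
$$\sum_i(\alpha\,\mathrm{OPT}_i-U_i)\le\frac{\Gamma}{\Gamma+1}\Big(\sum_kL_k+\sum_{j<k}L_{jk}\Big).$$
The claim follows from (4), because $6\sqrt{Kbn\lambda}\le3K\sqrt{bBn\lambda}$ when $K,B\ge2$. ∎

**Remark 1.** *With exact timestamps, untruthful workers cost at most a logarithmic factor in worst-case regret.*

Suppose that $K/b$ is an integer at least $8$ and $n\ge K$. Then regret $\Omega(\sqrt{Kbn})$ is unavoidable even with additive utility and honest Bernoulli workers [18].

**Remark 2.** *For coverage and harmonic utilities, Theorem 2 holds with $\alpha=1/11$ for every $B\ge2$.*

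Consider nonnegative combinations of the functions $\min\{|S\cap C|,m\}$, with $m\ge1$ an integer. This class contains the coverage functions. It also contains the Yelp utility of [1] for binary performances, since
$$\sum_{j=1}^z\frac1j=\sum_{m\ge1}\frac{\min\{z,m\}}{m(m+1)}.$$
If $v_i$ is in the class, so is each $g$ in Step 3.

For $A$ as in Lemma 1, put $Z=|A\cap C|$ and $\sigma=\mathbb EZ$. For $Z\ge1$ we have $\min\{Z,m\}\ge Z/(1+(Z-1)/m)$. Inequality (2) gives
$$\mathbb E\min\{Z,m\}\ge\frac{\sigma}{1+4\sigma/m}\ge\frac{\min\{\sigma,m\}}5.$$
Under full independence, the same expectation is at most $\min\{\sigma,m\}$. So Lemma 1 holds for this class with factor $5$, and the subsequent proofs hold with $\Gamma=10$.

## VI. PERFORMANCE LIMITS

### A. Selection without Audits

**Proposition 1.** *Let $b\ge3$. Consider UCBG [1], which greedily maximizes $\hat v$ at indices with radius $\mu\sqrt{\log i/N_k}$, where $\mu^2\ge3/2$. There is an instance with $K=2b$, $B=1$ and a fixed utility on which $\mathrm{OPT}_i\ge1-1/e$, but UCBG earns at most $2n/b+o(n)$ in expectation.*

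*Proof.* Take $v(S)=\min\{1,|S|\}$ and budget $b$. There are $b$ honest workers, each always delivering $1/b$, so $\mathrm{OPT}_i=1-(1-1/b)^b$. On each task, all hired untruthful workers deliver the same fresh Bernoulli$(2/b)$ bit.

Each worker's own observations are i.i.d. By Hoeffding's inequality, the expected number of tasks on which some confidence interval fails is $O(b\sum_ii^{-2})=O(b)$. Only $O(\mu^2b^3\log n)$ tasks hire a worker whose radius is at least $1/(4b)$.

On every other task after initialization, all hired indices are below $1$, so greedy has hired the $b$ largest indices. A hired honest worker would have index below $2/b$, whereas every untruthful worker has index at least $2/b$. The team thus consists of the untruthful workers, and it earns $2/b$ in expectation. ∎

### B. A Lower Bound for Every Algorithm

**Theorem 3.** *Let $\ell=\lceil\log_2(6b^2n)\rceil$ and suppose that $960\ell\le B\le b$. There are $K\le b^2$ workers, a fixed utility $v$ with budget $b$, and a number $\pi$ with the following property. For every algorithm, even one that knows all honest workers to be Bernoulli$(\pi)$, there are an honest set and an adversary such that $\mathrm{OPT}_i=\mathrm{OPT}\ge1$ and*
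$$\mathbb E\sum_{i=1}^nU_i\le180\,(\ell/B)^{1/3}\;n\,\mathrm{OPT}.$$

*Proof.* Set
$$r=24\ell,\qquad\tau=\Big\lfloor\Big(\frac B{40r}\Big)^{1/3}\Big\rfloor\ge1,\qquad\pi=\frac{r\tau}B,\qquad M=2^{6\ell}.$$
The coalition will use a list of outcomes that look independent locally but have little value. Appendix B constructs this list.

**Lemma 4.** *There are sets $A_1,\dots,A_M\subseteq[B]$ and a utility $\rho$ on $[B]$ such that:*

*(a) $\rho(A_j)\le r$ for every $j$;*

*(b) $\hat\rho(\pi\mathbf 1)\ge0.45\,r\tau$;*

*(c) for uniform $j\in[M]$ and every $Q\subseteq[B]$ with $|Q|\le\ell$, the laws of $A_j\cap Q$ and $I(\pi\mathbf 1)\cap Q$ are within total variation distance $2^{-\ell}$.*

*The instance.* There are $d=\lfloor b/B\rfloor$ districts. Each district has $B$ sites, labeled by $[B]$, and each site has $B$ workers. Let $v(S)$ be the sum, over districts, of $\rho$ applied to the set of sites of that district that $S$ meets. This is a utility.

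At each site, independently, make one uniformly random worker honest. The whole honest set fits within the budget, so (b) gives $\mathrm{OPT}\ge0.45\,dr\tau\ge1$.

*The adversary.* It splits the hired team by district. By a fixed rule, it then cuts each part into as few batches as possible. This produces at most $d+b/B\le3d$ batches.

For a batch $G$, let $Q$ be the set of sites whose honest worker is in $G$, and let $Y\subseteq Q$ be the sites where she succeeds. The adversary draws $j$ uniformly subject to $A_j\cap Q=Y$. Each untruthful member of $G$ delivers $1$ if her site is in $A_j$, and $0$ otherwise. If no such $j$ exists, they all deliver $0$.

*An ideal process.* For comparison, suppose that each batch draws a uniform $j\in[M]$ and that *all* of its members respond according to $A_j$. By (a) and subadditivity, each task then earns at most $3dr$.

The transcript of the ideal process is independent of $\mathcal H$. Given a batch $G$ of that process, $|Q|$ is therefore a sum of independent indicators with total mean $|G|/B\le1$. Hence
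$$\mathbb P(|Q|>\ell)\le\frac1{(\ell+1)!}\le2^{-\ell}.$$

*Coupling.* Fix $\mathcal H$ and the past. In both processes, a batch can be generated by first drawing its pattern on $Q$ and then completing it by the adversary's rule. By (c), the two outcome laws are within $2^{-\ell}$ whenever $|Q|\le\ell$.

Run both processes with the same $\mathcal H$ and the same platform randomness, coupling each batch optimally until the first disagreement. The probability of any disagreement is at most the expected sum of the batch distances along the ideal process. This is at most
$$3dn\cdot2\cdot2^{-\ell}\le1/b.$$
Total utility never exceeds $bn$, so the real process earns at most $3drn+n\le4drn$ in expectation. This is at most $(9/\tau)\,n\,\mathrm{OPT}$, and $\tau\ge(B/\ell)^{1/3}/20$. The bound thus holds on average over $\mathcal H$, and hence for some $\mathcal H$. ∎

**Corollary 1.** *Let $b\ge2$. The ratio $1/(33B^{1/3})$ is attainable with polynomial regret. Every ratio attainable with polynomial regret is $O((\log b/B)^{1/3})$, where the implied constant depends only on the exponents $c$ and $\epsilon$.*

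*Proof.* The first claim follows from Theorems 1 and 2. For the second, take $n=\lceil b^{(3c+1)/\epsilon}\rceil$, so that $\ell=O(\log b)$. If $B<960\ell$, the claim follows from $\alpha\le1$. Otherwise, the instance of Theorem 3 has $R_\alpha(n)/n\le b^{3c}n^{-\epsilon}\le1/b$. It follows that $\alpha\le180(\ell/B)^{1/3}+1/b$. ∎

**Remark 3.** *Timestamps can save exponentially many tasks.*

Fix $\alpha>0$ and take $B=b$ large. For every horizon $n\le2^{\kappa b}$, with $\kappa=\kappa(\alpha)>0$, Theorem 3 holds the platform below an $\alpha$ fraction of the honest optimum. With exact timestamps and the same workers and utility, Theorem 1 secures $99\%$ of that optimum once $n$ exceeds a polynomial in $b$.

## VII. CONCLUSION

Under diminishing returns, a good individual record does not show that a worker is useful. Exact timestamps let a platform charge each shortfall to the worker who caused it, and so match its best honest team. When order is known only up to batches of size $B$, the best ratio with polynomial regret lies between $\Omega(B^{-1/3})$ and $O((\log b/B)^{1/3})$. Auditing pairs is thus nearly optimal in the worst case.

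We leave two questions open. One is the remaining factor $\log^{1/3}b$. The other is whether the ratio of Theorem 2 can be attained in polynomial time, since for $B\ge2$ our algorithm searches over eligible teams and solves linear programs with up to $2^B$ constraints.

## APPENDIX A
## PROOF OF LEMMA 3

Fix $m\le n$. By the Hoeffding and Azuma–Hoeffding inequalities, the following hold.

1) For honest $k$, the average of her first $m$ performances differs from $\pi_k$ by more than $\sqrt{\lambda/m}$ with probability at most $2e^{-2\lambda}$.

2) For honest $k$, the sum of $a_k(\pi_k-X_{i,k})$ over her first $m$ hires exceeds $\sqrt{\lambda m}$ with probability at most $e^{-2\lambda}$.

3) For honest $j\ne k$, the sum of $c_{jk}(X_{i,j}X_{i,k}-\pi_j\pi_k)$ over their first $m$ shared batches exceeds $\sqrt{\lambda m}$ with probability at most $e^{-2\lambda}$.

In 2) and 3), each weight is fixed before the batch's honest draws. The summands are therefore martingale differences, each lying in a predictable interval of length at most $1$. We pad with zeros if fewer than $m$ terms occur.

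The total failure probability is at most $\big(3K+\binom K2\big)ne^{-2\lambda}\le1/n$. Suppose that none of these events occurs. Then for honest $k$ we always have
$$0\le p_k-\pi_k\le\min\{1,2\sqrt{\lambda/N_k}\}.$$
Over her first $m$ hires, these differences sum to at most $1+4\sqrt{\lambda m}\le5\sqrt{\lambda m}$. Together with 2), this gives $L_k\le6\sqrt{\lambda m}$. For an honest pair, $p_jp_k\ge\pi_j\pi_k$, so 3) gives $L_{jk}\le\sqrt{\lambda N_{jk}}$. No honest worker or pair crosses a threshold. ∎

## APPENDIX B
## PROOF OF LEMMA 4

Draw $A_0,A_1,\dots,A_M$ as independent copies of $I(\pi\mathbf 1)$. For $J\subseteq\{0,\dots,M\}$, put
$$A(J)=\bigcup_{j\in J}A_j,\qquad\xi(J)=\sum_{j\in J}|A_j|-|A(J)|.$$
Note that $\ell\ge3$ and $B\le2^\ell$.

*1) Choosing the sets.* Let $|J|=m$ with $1\le m\le2\tau$, so that $m\pi\le1$. Then $\xi(J)$ is a sum of $B$ independent copies of $(Z-1)_+$, where $Z\sim\mathrm{Bin}(m,\pi)$. We have
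$$\mathbb E\,e^{(Z-1)_+}\le1+\sum_{z\ge2}\frac{(m\pi)^z}{z!}e^{z-1}\le1+5(m\pi)^2.$$
Also $5Bm^2\pi^2\le10mr^2\tau^3/B\le mr/4$. Markov's inequality now gives $\mathbb P(\xi(J)>mr/2)\le e^{-mr/4}$. Since $(M+1)e^{-r/4}\le2(2/e)^{6\ell}<0.01$, a union bound shows that, with probability at least $0.98$,
$$\xi(J)\le r|J|/2\quad\text{whenever }|J|\le2\tau.\tag{6}$$

There are at most $(2B+1)^\ell\le2^{\ell(\ell+2)}$ pairs $Y\subseteq Q\subseteq[B]$ with $|Q|\le\ell$. For each, consider the fraction of $j\in[M]$ with $A_j\cap Q=Y$. By Hoeffding's inequality, it deviates from its expectation by more than $4^{-\ell}$ with probability at most $2\exp(-2\cdot4^\ell)$. Each $Q$ has at most $2^\ell$ subsets, so (c) holds with probability at least $0.99$.

Finally, the Chernoff bound gives $|A_0|\ge r\tau/2$ except with probability $e^{-r\tau/8}<0.01$.

The three events hold together with probability greater than $0.9$. Fix $A_1,\dots,A_M$ for which their conditional probability, over $A_0$, is at least $0.9$. Then (c) holds, and (6) holds for all $J\subseteq[M]$.

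*2) Defining the utility.* For $T\subseteq[B]$ and $J\subseteq[M]$, let
$$h(T,J)=|T\cup A(J)|-\sum_{j\in J}(|A_j|-r),\qquad\rho(T)=\min\Big\{\frac{r\tau}2,\ \min_{|J|\le\tau}h(T,J)\Big\}.$$
By (6), for $|J|\le2\tau$,
$$h(T,J)\ge h(\emptyset,J)=r|J|-\xi(J)\ge r|J|/2.\tag{7}$$
Since $h(T,\emptyset)=|T|$, we have $\rho(\emptyset)=0$ and $\rho(\{k\})\le1$. Clearly $\rho$ is monotone.

To check submodularity, take two sets $T_1,T_2$. If either has value $r\tau/2$, the inequality follows from monotonicity and the cap. Otherwise, let $J_1,J_2$ attain the two minima. The function $h$ is a coverage function of the pair $(T,J)$ minus an additive function, so it is jointly submodular. Thus
$$\rho(T_1)+\rho(T_2)\ge h(T_1\cup T_2,J_1\cup J_2)+h(T_1\cap T_2,J_1\cap J_2).$$
The second term is at least $\rho(T_1\cap T_2)$. The first is at least $\rho(T_1\cup T_2)$, by definition if $|J_1\cup J_2|\le\tau$ and by (7) otherwise. So $\rho$ is a utility.

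*3) Evaluating the utility.* Property (a) holds because $h(A_j,\{j\})=r$.

For (b), suppose that $A_0$ satisfies (6) and $|A_0|\ge r\tau/2$, which has probability at least $0.9$. For $J\subseteq[M]$ with $1\le|J|\le\tau$,
$$h(A_0,J)=|A_0|-\xi(J\cup\{0\})+r|J|\ge|A_0|-\frac{r(|J|+1)}2+r|J|\ge|A_0|.$$
Also $h(A_0,\emptyset)=|A_0|$. Hence $\rho(A_0)=r\tau/2$ on this event, and $\hat\rho(\pi\mathbf 1)=\mathbb E\,\rho(A_0)\ge0.45\,r\tau$. ∎
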